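# A Short Proof of the Sphere Bounds for Safe Triplet Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe triplet screening rests on six spheres that contain the optimal Mahalanobis matrix, and on the relations among them. We give a short, self-contained proof of all of these results, with the original constants, for both the hinge and the smoothed hinge loss. The proof applies one elementary lemma twice. Applied to the primal problem, it yields the six spheres. Applied to the dual problem, it yields their relations. No duality theorem, KKT theorem, conjugate function or subdifferential calculus is invoked.

## 1 Introduction

*Distance metric learning* fits a positive semi-definite matrix to a large collection of triplets, each asking that an instance be closer to a member of its own class than to a member of another [2]. Yoshida, Takeuchi and Karasuyama [1] showed that many triplets can be discarded without changing the solution. Following the *safe screening* approach of [3], they enclose the unknown optimum in a sphere and test each triplet against that sphere.

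Their main theoretical result is a family of six spheres, called GB, PGB, DGB, CDGB, RPB and RRPB, together with comparisons among them [1, Theorems 3.2–3.10]. We take this whole family as the theorem to be proved. The original proof follows three separate approaches. Its hardest step, CDGB, adapts an argument of [4]: it minimizes the duality gap over the dual variables that represent a given matrix, and proves that the resulting function is strongly convex. RPB is derived from dual variational inequalities as in [5], and GB extends [6]. The comparisons rely on the KKT conditions of a semi-definite program, which is nonsmooth for the hinge loss.

Several studies offer other routes to such spheres. Closest to our argument, Ogawa, Suzuki, Suzumura and Takeuchi [7] combine a quadratic necessary condition with linear ones for the SVM, written as a problem with exponentially many constraints. Our inequality (4) is the analogue of their conditions NC1 and NC2. Johnson and Guestrin [8, Theorem 5.1] obtain a sphere from any strongly convex minorant of the objective. Yamada and Yamada [9] and Tran, Elvira, Dang and Herzet [10] unify many safe regions through Fenchel–Rockafellar duality. Our inequality (6) is a form of the sphere in [8] and of the "RYU" ball in [10].

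Thus neither inequality is new. What we contribute is a shorter and more elementary proof of the whole theorem:

- All six spheres follow from two short calculations, the Pythagorean identity and the triangle inequality, without any dual optimum. One calculation gives both GB and RPB, and the other gives both DGB and CDGB.
- The lemma behind these calculations also supplies the multipliers needed for the comparisons, so the appeal to duality theory disappears.
- The range based extension [1, Theorem 4.1] follows as a corollary.

### Notation

All matrices are real, symmetric and $d\times d$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. A *sphere* means a closed ball. Splitting the eigenvalues of $Q$ by sign gives $Q=Q_++Q_-$, where $Q_+\succeq O$, $-Q_-\succeq O$ and $\langle Q_+,Q_-\rangle=0$.

For $A,B\succeq O$ we have $\langle A,B\rangle=\operatorname{tr}(B^{1/2}AB^{1/2})\ge0$. Equality forces $A^{1/2}B^{1/2}=O$, so that $A$ and $B$ have orthogonal ranges. In that case
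$$[A-B]_+=A,\qquad [A-B]_-=-B. \tag{1}$$

## 2 Distance Metric Learning

### 2.1 Primal Problem

Let $\mathcal T$ be a finite set of triplets. To $\tau=(i,j,l)\in\mathcal T$ we attach the matrix
$$H_\tau=(x_i-x_l)(x_i-x_l)^\top-(x_i-x_j)(x_i-x_j)^\top,$$
of which only the symmetry will matter. Fix $\gamma\ge0$ and put
$$\ell(x)=\max_{0\le a\le1}\Bigl\{a(1-x)-\frac\gamma2a^2\Bigr\}. \tag{2}$$
For $\gamma=0$ this is the hinge loss. For $\gamma>0$ it is the smoothed hinge loss: it equals $0$ for $x>1$, $(1-x)^2/(2\gamma)$ for $1-\gamma\le x\le1$, and $1-x-\gamma/2$ for $x<1-\gamma$.

For $\lambda>0$, the primal problem is
$$\min_{M\succeq O}\ P_\lambda(M):=L(M)+\frac\lambda2\|M\|^2,\qquad L(M):=\sum_{\tau}\ell(\langle H_\tau,M\rangle).$$
The function $L$ is nonnegative, continuous and convex, so there is a unique minimizer $M^\star$. We denote by $M_0^\star$ the minimizer for a second parameter $\lambda_0>0$.

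As in [1], $\nabla P_\lambda(M)$ stands for $\Xi+\lambda M$, where $\Xi$ is any subgradient of $L$ at $M$. This means that $L(X)\ge L(M)+\langle\Xi,X-M\rangle$ for all $X$.

### 2.2 Dual Problem

A dual feasible point is a pair $z=(\alpha,\Gamma)$ with $\alpha\in[0,1]^{\mathcal T}$ and $\Gamma\succeq O$. Let $\mathcal Z$ be the set of these pairs, and define
$$c(z)=\sum_\tau\Bigl(\alpha_\tau-\frac\gamma2\alpha_\tau^2\Bigr),\qquad S(z)=\sum_\tau\alpha_\tau H_\tau+\Gamma .$$
Thus $c$ is concave and $S$ is linear. The dual problem of [1] is
$$\max_{z\in\mathcal Z}\ D_\lambda(z):=c(z)-\frac\lambda2\|M_\lambda(z)\|^2,\qquad M_\lambda(z):=\frac{S(z)}\lambda .$$

We take this simply as a definition. The only link between the two problems that we need is
$$\sup_{z\in\mathcal Z}\bigl\{c(z)-\langle S(z),X\rangle\bigr\}=\begin{cases}L(X),&X\succeq O,\\+\infty,&\text{otherwise.}\end{cases} \tag{3}$$
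To see (3), maximize over each variable separately. By (2), the variables $\alpha_\tau$ contribute $L(X)$. If $X\succeq O$, the term $-\langle\Gamma,X\rangle$ has maximum $0$. If $v^\top Xv<0$ for some $v$, it is unbounded along $\Gamma=s\,vv^\top$ as $s\to\infty$.

## 3 Safe Triplet Screening

### 3.1 Screening Rule

Let $\mathcal R^\star$ be the set of triplets with $\langle H_\tau,M^\star\rangle>1$, and $\mathcal L^\star$ the set with $\langle H_\tau,M^\star\rangle<1-\gamma$. Near $M^\star$, the losses of the former vanish and those of the latter are affine. If $\|M^\star-Q\|\le r$, the Cauchy–Schwarz inequality gives the *sphere rule*
$$\langle H_\tau,Q\rangle-r\|H_\tau\|>1\ \Rightarrow\ \tau\in\mathcal R^\star,\qquad \langle H_\tau,Q\rangle+r\|H_\tau\|<1-\gamma\ \Rightarrow\ \tau\in\mathcal L^\star .$$
The refined rules of [1, Section 3.1] also take a sphere as their input, and we do not revisit them.

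### 3.2 Sphere Bound

Our one tool says that a minimizer remains a minimizer when the quadratic term is replaced by its tangent. It is classical; see [11, Chapter II, Proposition 2.2].

**Lemma 3.1 (Linearization).** *Let $f$ be a convex function on a convex set $C$, let $A$ be a linear map into the symmetric matrices, and let $\lambda>0$. If $u^\star$ minimizes $f(u)+\frac\lambda2\|Au\|^2$ over $C$, then it also minimizes $f(u)+\lambda\langle Au^\star,Au\rangle$ over $C$.*

*Proof.* Let $u\in C$ and $0<t\le1$. Comparing $u^\star$ with $u^\star+t(u-u^\star)$ and using the convexity of $f$ gives
$$0\le t\bigl[f(u)-f(u^\star)+\lambda\langle Au^\star,Au-Au^\star\rangle\bigr]+\frac{\lambda t^2}2\|Au-Au^\star\|^2 .$$
Divide by $t$ and let $t\to0$. ∎

For the primal problem, with $f=L$ and $A$ the identity map, the lemma reads
$$L(X)\ge L(M^\star)-\lambda\langle M^\star,X-M^\star\rangle\qquad\text{for all }X\succeq O. \tag{4}$$
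The spheres arise by combining (4) with a lower bound on $L(M^\star)$.

#### 3.2.1 Gradient Bound (GB)

Fix $M\succeq O$ and any $G=\nabla P_\lambda(M)=\Xi+\lambda M$. Put
$$Q=M-\frac G{2\lambda},\qquad r_{\rm GB}=\frac{\|G\|}{2\lambda}.$$

**Theorem 3.2 (GB).** $\|M^\star-Q\|\le r_{\rm GB}$.

*Proof.* Add the subgradient inequality
$$L(M^\star)\ge L(M)+\langle\Xi,M^\star-M\rangle \tag{5}$$
to (4) with $X=M$. The losses cancel, and with $Y=M^\star-M$ we are left with
$$0\ge\langle\Xi+\lambda M^\star,Y\rangle=\langle G,Y\rangle+\lambda\|Y\|^2=\lambda\bigl(\|M^\star-Q\|^2-r_{\rm GB}^2\bigr).\qquad∎$$

**Theorem 3.3 (PGB).** $\|M^\star-Q_+\|^2\le r_{\rm GB}^2-\|Q_-\|^2$. *This sphere contains the intersection of GB with the half-space $\langle X,-Q_-\rangle\ge0$.*

*Proof.* As in [1], for $X$ in that intersection,
$$r_{\rm GB}^2\ge\|X-Q\|^2=\|X-Q_+\|^2+\|Q_-\|^2+2\langle X,-Q_-\rangle\ge\|X-Q_+\|^2+\|Q_-\|^2 .$$
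The matrix $M^\star$ lies in the intersection, since $M^\star\succeq O$ and $-Q_-\succeq O$. ∎

#### 3.2.2 Duality Gap Bound (DGB)

Using (3) in place of (5) gives both gap bounds at once.

**Theorem 3.4 (DGB and CDGB).** *Let $M\succeq O$, $z\in\mathcal Z$ and $N=M_\lambda(z)$. Then*
$$\|M^\star-M\|^2\le\frac2\lambda\bigl(P_\lambda(M)-D_\lambda(z)\bigr). \tag{DGB}$$
*If $N\succeq O$, then also*
$$\|M^\star-N\|^2\le\frac1\lambda\bigl(P_\lambda(N)-D_\lambda(z)\bigr). \tag{CDGB}$$

*Proof.* By (3), $L(M^\star)\ge c(z)-\lambda\langle N,M^\star\rangle$. Inserting this into (4) with $X=M$ gives
$$L(M)-c(z)\ge\lambda\|M^\star\|^2-\lambda\langle M^\star,M+N\rangle .$$
Add $\frac\lambda2(\|M\|^2+\|N\|^2)$ to both sides:
$$P_\lambda(M)-D_\lambda(z)\ge\frac\lambda2\|M^\star-M\|^2+\frac\lambda2\|M^\star-N\|^2. \tag{6}$$
Dropping the last term gives DGB, and taking $M=N$ gives CDGB. ∎

The condition $N\succeq O$ says that the center is primal feasible. In [1] it appears in the proof of CDGB (Appendix F.2 there) rather than in the statement. It cannot be removed; see our Appendix A.

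#### 3.2.3 Regularization Path Bound (RPB)

**Theorem 3.5 (RPB).**
$$\Bigl\|M^\star-\frac{\lambda_0+\lambda}{2\lambda}M_0^\star\Bigr\|\le r_{\rm RPB}:=\frac{|\lambda_0-\lambda|}{2\lambda}\|M_0^\star\| .$$

*Proof.* The proof of GB used nothing about $\Xi$ except (5). Inequality (4) for $\lambda_0$, evaluated at $X=M^\star$, is exactly (5) with $M=M_0^\star$ and $\Xi=-\lambda_0M_0^\star$. Hence GB holds with $G=(\lambda-\lambda_0)M_0^\star$, which is the claim. ∎

To compare RPB with PGB and DGB, we apply Lemma 3.1 a second time.

**Lemma 3.6 (Dual Optimum).** *The function $D_{\lambda_0}$ has a maximizer on $\mathcal Z$. Every maximizer $z_0=(\alpha,\Gamma)$ satisfies:*

*(a) $S(z_0)=\lambda_0M_0^\star$ and $D_{\lambda_0}(z_0)=P_{\lambda_0}(M_0^\star)$;*

*(b) $\langle\Gamma,M_0^\star\rangle=0$, and each $-\alpha_\tau H_\tau$ is a subgradient of $\ell(\langle H_\tau,\cdot\rangle)$ at $M_0^\star$.*

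*Proof.* A maximizer exists because $\mathcal Z$ is closed, $\alpha$ is bounded, and the continuous function $D_{\lambda_0}$ tends to $-\infty$ as $\|\Gamma\|\to\infty$.

Put $N=M_{\lambda_0}(z_0)$. By Lemma 3.1, with $f=-c$, $A=M_{\lambda_0}$ and parameter $\lambda_0$, the point $z_0$ maximizes $c(z)-\langle S(z),N\rangle$ over $\mathcal Z$. In other words, *$z_0$ attains the supremum in (3) at $X=N$.*

That supremum is therefore finite, so $N\succeq O$ and $L(N)=c(z_0)-\lambda_0\|N\|^2$. The last equation says $P_{\lambda_0}(N)=D_{\lambda_0}(z_0)$, and CDGB then gives $N=M_0^\star$. This proves (a).

The supremum in (3) is taken over each variable separately. Hence $\langle\Gamma,N\rangle=0$, and $\alpha_\tau$ attains the maximum in (2) at $x=\langle H_\tau,N\rangle$. So the affine function $X\mapsto\alpha_\tau(1-\langle H_\tau,X\rangle)-\frac\gamma2\alpha_\tau^2$ lies below $\ell(\langle H_\tau,X\rangle)$ and touches it at $N$. This proves (b). ∎

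**Theorem 3.7 (Relationship Between PGB and RPB).** *With the reference solution $M=M_0^\star$, there is a subgradient $\nabla P_\lambda(M_0^\star)$ for which PGB coincides with RPB. In particular, taking $\lambda_0=\lambda$, there is a subgradient at $M^\star$ for which PGB has radius $0$.*

*Proof.* Sum the subgradients of Lemma 3.6(b). By (a), the sum is $\Xi=\Gamma-\lambda_0M_0^\star$, so
$$G=(\lambda-\lambda_0)M_0^\star+\Gamma,\qquad Q=\frac{\lambda_0+\lambda}{2\lambda}M_0^\star-\frac\Gamma{2\lambda}.$$
Since $\langle\Gamma,M_0^\star\rangle=0$, equation (1) shows that $Q_+$ is the center of RPB and that $Q_-=-\Gamma/(2\lambda)$. By the same orthogonality, the squared radius of PGB is
$$\frac{\|G\|^2-\|\Gamma\|^2}{4\lambda^2}=\frac{(\lambda-\lambda_0)^2\|M_0^\star\|^2}{4\lambda^2}=r_{\rm RPB}^2.\qquad∎$$

**Theorem 3.8 (Relationship Between DGB and RPB).** *Form DGB for $\lambda$ from $M_0^\star$ and any dual optimum $z_0$ for $\lambda_0$. Its radius is $2r_{\rm RPB}$, and it contains RPB.*

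*Proof.* By Lemma 3.6(a), $L(M_0^\star)-c(z_0)=-\lambda_0\|M_0^\star\|^2$ and $M_\lambda(z_0)=\frac{\lambda_0}\lambda M_0^\star$. The squared radius is thus
$$\frac2\lambda\Bigl(-\lambda_0+\frac\lambda2+\frac{\lambda_0^2}{2\lambda}\Bigr)\|M_0^\star\|^2=4r_{\rm RPB}^2 .$$
The center $M_0^\star$ of DGB lies on the boundary of RPB, so every point of RPB is within $2r_{\rm RPB}$ of it. ∎

The last sphere allows an inexact reference solution.

**Theorem 3.9 (RRPB).** *If $\|M_0^\star-M_0\|\le\epsilon$, then*
$$\Bigl\|M^\star-\frac{\lambda_0+\lambda}{2\lambda}M_0\Bigr\|\le\frac{|\lambda_0-\lambda|}{2\lambda}\bigl(\|M_0\|+\epsilon\bigr)+\frac{\lambda_0+\lambda}{2\lambda}\epsilon .$$

*Proof.* As in [1], apply the triangle inequality to RPB. Replacing $M_0^\star$ by $M_0$ moves the center by at most $\frac{\lambda_0+\lambda}{2\lambda}\epsilon$, and $\|M_0^\star\|\le\|M_0\|+\epsilon$. ∎

### 3.3 Cost of the Proof

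The table lists what each result requires. The steps from GB to PGB and from RPB to RRPB were already elementary and are unchanged. The closing computations in Theorems 3.7 and 3.8 also follow [1].

| Result | Ingredients in [1] | Ingredients here |
|---|---|---|
| GB | Subgradient optimality theorem, two convexity inequalities | (4) and (5) |
| RPB | Two dual variational inequalities, KKT conditions | The same calculation as GB |
| DGB | Strong convexity, subgradient optimality theorem, weak duality | (4) and (3) |
| CDGB | Partially minimized gap, its strong convexity, its optimality condition, strong duality | The same calculation as DGB |
| Relations | Conjugate functions, KKT conditions, strong duality | Lemma 3.1 again, and (3) |

One could instead specialize the unified theorem of [10]. That route uses strong duality under a relative interior condition, and a refined Fenchel–Young inequality, whose proof in turn uses the smoothness of a conjugate and the inversion of subdifferentials. The framework of [9] likewise starts from Fenchel–Rockafellar duality.

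The primal constructions of [7, 8] are lighter, and for a single sphere such as DGB we claim no gain over them. However, they do not supply the multiplier $\Gamma$ or the vanishing gap. These cannot be bypassed in the full theorem, because Theorem 3.8 at $\lambda=\lambda_0$ *is* strong duality. Here they come from the lemma already used for the spheres.

## 4 Range Based Extension of Triplet Screening

Fix a triplet $\tau$ and a matrix $M_0$ with $\|M_0^\star-M_0\|\le\epsilon$. Put $h=\|H_\tau\|$, $m=\|M_0\|$ and $p=\langle H_\tau,M_0\rangle$.

**Theorem 4.1 (Range Based Extension of RRPB).** *If $hm+p>2$, then $\tau\in\mathcal R^\star$ whenever*
$$\frac{\lambda_0(hm-p+2\epsilon h)}{hm+p-2}<\lambda<\frac{\lambda_0(hm+p)}{hm-p+2+2\epsilon h}.$$

*Proof.* Multiplied by $2\lambda$, the sphere rule for RRPB is
$$(\lambda_0+\lambda)(p-\epsilon h)-2\lambda>|\lambda_0-\lambda|\,h(m+\epsilon).$$
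An inequality $a>|b|$ means that $a>b$ and $a>-b$. Here these two conditions are
$$\lambda(hm+p-2)>\lambda_0(hm-p+2\epsilon h),\qquad \lambda(hm-p+2+2\epsilon h)<\lambda_0(hm+p).$$
Both coefficients of $\lambda$ are positive, the first by assumption and the second because $p\le hm$. ∎

## 5 Summary

We proved the six sphere bounds of safe triplet screening, their relations and the range based extension. Linearizing the quadratic term at the primal optimum gives the spheres, and linearizing it at the dual optimum gives the relations. Beyond linear algebra, the proof uses only the attainment of extrema by continuous coercive functions and the limit $t\to0$ in Lemma 3.1.

## Appendix A: Feasibility of the Center in CDGB

Take $d=1$, the instances $0$ and $2$ in one class, and the instance $1$ in another. There are two triplets, both with $H_\tau=-3$. For the hinge loss and $\lambda=18$,
$$P_\lambda(M)=2\max\{0,1+3M\}+9M^2,$$
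whose minimizer over $M\ge0$ is $M^\star=0$.

The dual feasible point $\alpha=(1,1)$, $\Gamma=0$ gives $N=-1/3$ and $D_\lambda=1$. The formula for $P_\lambda$ also takes the value $1$ at $N$. Without the condition $N\succeq O$, CDGB would therefore assert that $M^\star=-1/3$. One must either require $N\succeq O$ or, equivalently, read $P_\lambda$ as $+\infty$ outside the cone.
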